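# A Polynomial Identity for Randomized Matrix–Vector Algorithms and the Setup Cost of Preconditioners for Hermitian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized low-rank preconditioners spend matrix–vector products on setup in order to save conjugate gradient (CG) iterations. We ask how small the setup cost can be for a prescribed spectrum, in exact arithmetic. The answer rests on an identity. Fix $n+1$ real numbers, delete one, and run any randomized adaptive algorithm with $q$ products on a complex Hermitian matrix with the remaining eigenvalues and uniformly random eigenvectors. Its acceptance probability is a polynomial of degree at most $2q$ in the deleted number.

Consequently, if $q$ products yield, with constant probability, a preconditioner of condition number $K$ for every matrix with a given spectrum, then unpreconditioned CG obeys the classical bound for condition number $K$ after a delay of $2q$ steps, up to a factor $O(n)$ in the error. Likewise, for residual tolerances below $1/(4n)$, no randomized solver improves the worst-case Krylov count on any spectrum by more than a factor of two and one product. Both results extend to real symmetric matrices whose eigenvalues are all repeated. In the complex case, both factors of two are sharp. For a fixed number of separated eigenvalues tending to zero below a dense bulk, we determine the optimal setup cost to leading order and attain it by Chebyshev filtering.

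**Keywords:** Chebyshev polynomial filtering; randomized preconditioner; matrix–vector complexity; conjugate gradient; Harish-Chandra–Itzykson–Zuber integral

## 1 Introduction

Consider a linear system

$$Ax=b,\tag{1}$$

where $A$ is Hermitian positive definite of order $n$, has spectrum $\Lambda$, and is available through products $v\mapsto Av$. In exact arithmetic, $d$ steps of CG multiply the energy norm of the error by at most

$$E_d(\Lambda)=\min\Big\{\max_{\lambda\in\Lambda}|p(\lambda)|:\ \deg p\le d,\ p(0)=1\Big\}.\tag{2}$$

The same factor bounds the MINRES residual. With a preconditioner that gives condition number $K$, the classical estimate for preconditioned CG (PCG) is $2\rho_K^d$, where $\rho_K=(\sqrt K-1)/(\sqrt K+1)$ [1].

Eigenvalues near the origin delay the decay of (2) [2]. Dong, Jiang, Ng, Ciaramella and Yin [3] remove them with a low-rank correction built from a Chebyshev-filtered Gaussian sketch. They choose the filter for its minimax property, which compares it only with other polynomials. On all eight of their application matrices, the setup takes longer than the solve. This suggests a question: for a given spectrum, how few products can *any* procedure use to build a good preconditioner, and what would plain CG achieve with a comparable number?

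For deterministic solvers, adversary arguments show that Krylov information is optimal within a factor of two on orthogonally invariant classes [4, 5]. The adversary chooses the eigenvectors after seeing the queries, so the argument does not apply to random sketches in a fixed dimension. Chen, Huber, Lin and Zaid [6] show that an augmented block CG method dominates Nyström-type preconditioners when passes over the matrix are counted. Their comparison concerns one family of preconditioners and a block method.

Lower bounds for general randomized algorithms use special ensembles, such as deformed Wigner and Wishart matrices [7–9], or a reduction to block Krylov methods in high dimension [10]. The closest work is that of Dereziński, Epperly and Meyer [11]. For condition number $\kappa$, they prove lower bounds of about $\frac14\sqrt\kappa\log(1/\varepsilon)$ products for positive definite systems and $\frac14\kappa\log(1/\varepsilon)$ for general systems. Their instances require $n\gtrsim\kappa^6$, and they ask what happens in smaller dimensions.

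We prove bounds for each individual spectrum. They apply to methods whose guarantee holds for every choice of eigenvectors, such as the sketching stage of [3]. Theorem 4 associates a polynomial of degree $2q$ with every algorithm that uses $q$ products. From it we deduce that a setup with $q$ products, which reaches condition number $K$ with probability $\sigma$, forces

$$E_{2q+2j}(\Lambda)\le \frac{4n}{\sigma}\,\rho_K^{2j}\qquad\text{for all } j\ge1.\tag{3}$$

Thus plain CG attains the preconditioned rate after twice the setup cost. We also show that a solver reaching relative residual $\varepsilon$ with $q$ products and probability $1/2$ forces $E_{2q+2}(\Lambda)\le4(q+1)\varepsilon^2$. This raises the two constants of [11] to their optimal values $\frac12$ and $1$, and it gives bounds in every dimension $n\ge4q+6$.

These results hold for all complex Hermitian spectra, and for real symmetric spectra without simple eigenvalues. We do not prove them for real matrices with simple eigenvalues. Finally, in an asymptotic regime with a separated near-null tail and a dense bulk, we show that the optimal setup cost is governed by the log-determinant of the tail.

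The form of Theorem 4 is reminiscent of the polynomial method for quantum queries [12], although the polynomial arises differently here. The link between low-rank unitary integrals and divided differences is known from the study of corners of random matrices [13]. To our knowledge, the identity for adaptive matrix–vector algorithms is new.

Section 2 fixes the model and notation. Section 3 proves the identity, and Section 4 derives the lower bounds. Section 5 gives the optimal setup procedure, and Section 6 concludes.

## 2 Preliminaries and notation

### 2.1 Algorithms and ensembles

A deterministic *$q$-product algorithm* computes

$$v_j=\varphi_j(y_1,\dots,y_{j-1}),\qquad y_j=Av_j,\qquad j=1,\dots,q,$$

and returns $\psi(y_1,\dots,y_q)$. The maps $\varphi_j$ and $\psi$ are Borel and defined everywhere; a procedure that breaks down or exceeds its budget returns a default value. A randomized algorithm also depends measurably on a seed independent of $A$. Arithmetic is exact and free, and the algorithm may be tailored to a known spectrum.

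Spectra are multisets. Under $\mathbb P_\Lambda$, we have $A=Q\operatorname{diag}(\Lambda)Q^*$ with $Q$ Haar distributed on the unitary group. In the real setting, $Q$ is Haar orthogonal. Probabilities include the seed. A success probability that holds for every matrix with spectrum $\Lambda$ also holds under $\mathbb P_\Lambda$.

The field is $\mathbb C$ unless stated otherwise. We call $\Lambda$ *admissible* if $0\notin\Lambda$ and either the field is $\mathbb C$, or the field is $\mathbb R$ and every value in $\Lambda$ occurs at least twice.

Let $z$ be a uniformly random unit vector, and let $\Pi_0$ be the orthogonal projector onto a fixed line in $\mathbb C^n$ or a fixed plane in $\mathbb R^n$. Set $N=n$ in the first case and $N=n/2$ in the second. The beta distribution gives, for $0\le\varepsilon<1$,

$$\mathbb P\{\|\Pi_0z\|\le\varepsilon\}=1-(1-\varepsilon^2)^{N-1}\le n\varepsilon^2.\tag{4}$$

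For $N\ge2$ this probability is at most $(N-1)\varepsilon^2$.

We write $\Delta(x)=\prod_{j<l}(x_l-x_j)$ and use the Harish-Chandra–Itzykson–Zuber formula [14, 15].

**Lemma 1** *Let $\Lambda$ consist of distinct reals $\lambda_1,\dots,\lambda_N$, and let $H$ be Hermitian with distinct eigenvalues $h_1,\dots,h_N$. Then, with $c_N$ depending only on $N$,*

$$\mathbb E_\Lambda\, e^{\mathrm i\operatorname{tr}(HA)}=c_N\frac{\det[e^{\mathrm ih_j\lambda_l}]_{j,l=1}^N}{\Delta(h)\Delta(\lambda)}.$$

### 2.2 Chebyshev polynomials and filtered sketches

For compact $S\subset\mathbb R$ and $t\notin S$, define $E_d(S;t)$ as in (2), with the normalization $p(t)=1$. Thus $E_d(S)=E_d(S;0)$. By the characterization of best uniform approximation, if $E_d(S)>0$, then some subset of $d+1$ points of $S$ has the same value of $E_d$ [16].

For $0<\alpha<\beta$, put

$$\phi(x)=\frac{\alpha+\beta-2x}{\beta-\alpha},\qquad g=\log\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}.$$

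The Chebyshev polynomial $T_d$ satisfies $T_d(\phi(0))=\cosh(gd)=1/E_d([\alpha,\beta])$. For $\deg p\le d$, the inequalities of Chebyshev and Markov [16] give

$$|p(t)|\le e^{gd}\|p\|_{[\alpha,\beta]}\quad(0\le t\le\alpha),\qquad \|p'\|_{[\alpha,\beta]}\le\frac{2d^2}{\beta-\alpha}\|p\|_{[\alpha,\beta]}.\tag{5}$$

Call $S\subset[\alpha,\beta]$ *$d$-dense* if every point of the interval lies within $(\beta-\alpha)/(4d^2)$ of $S$. Markov's inequality then implies

$$\|p\|_{[\alpha,\beta]}\le2\max_S|p|.\tag{6}$$

Now let $A$ have a tail $\Lambda_1\subset(0,\alpha)$ of $k$ eigenvalues and a bulk $\Lambda_2\subset[\alpha,\beta]$, with eigenvector blocks $U_1$ and $U_2$. Let $\Omega$ be an $n\times k$ standard Gaussian matrix, and set $\Omega_i=U_i^*\Omega$. If $p$ has no zero on $\Lambda_1$, then, as in [3, Theorem 3], $p(A)\Omega$ has the same range as $U_1+U_2F$, where $F=p(\Lambda_2)\Omega_2\Omega_1^{-1}p(\Lambda_1)^{-1}$. The largest Ritz value of this range is therefore at most

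$$\max\Lambda_1+\beta\left(\frac{\max_{\Lambda_2}|p|}{\min_{\Lambda_1}|p|}\right)^2\|\Omega_2\Omega_1^{-1}\|^2.\tag{7}$$

For fixed $k$, the norm in (7) is $O(\sqrt n)$ in probability, because $\mathbb E\|\Omega_2\|_F^2\le nk$ and the law of $\Omega_1$ does not depend on $n$.

## 3 The polynomial of a matrix–vector algorithm

We first show that an exact linear relation between ensembles, if valid for fixed queries, remains valid for adaptive ones. For decision trees over a finite alphabet this is a standard observation. Continuous queries require an approximation step.

### 3.1 From fixed to adaptive queries

**Lemma 2** *Let $\omega$ be a finite measure on the Hermitian matrices, and let $\eta>0$. Every deterministic $q$-product algorithm with output in a Euclidean space agrees, outside a set of $\omega$-measure at most $\eta$, with one whose maps are continuous. A bound on the absolute value of a real output can be preserved.*

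*Proof* Apply Lusin's theorem to $\varphi_j$, with respect to the image of $\omega$ under the original map $A\mapsto(y_1,\dots,y_{j-1})$. Together with Tietze's theorem, this gives a continuous map equal to $\varphi_j$ outside a set of measure at most $\eta/(q+1)$. Treat $\psi$ in the same way, truncating it if necessary. If the original run avoids all $q+1$ exceptional sets, then the two runs coincide by induction on $j$. □

**Lemma 3** *Let $\nu$ be a finite signed measure on the Hermitian matrices such that $\int e^{\mathrm i\operatorname{tr}(HA)}\,d\nu(A)=0$ for every Hermitian $H$ of rank at most $2q$. Then $\int Z\,d\nu=0$ for every bounded real output $Z$ of a deterministic $q$-product algorithm.*

*Proof* Fix $V\in\mathbb C^{n\times q}$. For every $W\in\mathbb C^{n\times q}$,

$$\operatorname{Re}\operatorname{tr}(W^*AV)=\operatorname{tr}(HA),\qquad H=\tfrac12(VW^*+WV^*),$$

and $H$ has rank at most $2q$. The image of $\nu$ under $A\mapsto AV$ thus has zero Fourier transform. Hence every bounded Borel function of $AV$ has integral zero.

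Suppose first that each $\varphi_j$ takes countably many values. For fixed $V=[v_1,\dots,v_q]$, the algorithm makes exactly these queries if and only if $\varphi_j(Av_1,\dots,Av_{j-1})=v_j$ for all $j$. The indicator of this event, multiplied by $Z$, is a bounded function of $AV$. Summing over the countably many $V$ gives $\int Z\,d\nu=0$.

Suppose next that all maps are continuous and $\psi$ is bounded. Round each query to a grid of mesh $h$. For every $A$, induction on $j$ shows that the queries, answers and output converge to the original ones as $h\to0$. Dominated convergence gives the claim.

In general, Lemma 2 with $\omega=|\nu|$ yields $|\int Z\,d\nu|\le2\eta\sup|Z|$ for every $\eta>0$. □

### 3.2 The deleted eigenvalue

**Theorem 4** *Let $\mathcal M$ be a multiset of $n+1$ real numbers, and let $Z$ be a bounded real output of a randomized $q$-product algorithm on complex Hermitian matrices of order $n$. There is a real polynomial $f$ of degree at most $2q$ such that*

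$$\mathbb E_{\mathcal M\setminus\{\mu\}}Z=f(\mu)\qquad\text{for every }\mu\in\mathcal M,$$

*where one copy of $\mu$ is deleted.*

*Proof* Set $N=2q+1$. If $\mathcal M$ has at most $N$ distinct values, interpolation proves the claim. Otherwise it suffices to show that every divided difference of order $N$ vanishes. Choose distinct $\mu_0,\dots,\mu_N\in\mathcal M$, and put $w_i=\prod_{l\ne i}(\mu_i-\mu_l)^{-1}$. We must prove that $\sum_iw_i\mathbb E_{\mathcal M\setminus\{\mu_i\}}Z=0$. By conditioning on the seed and applying Lemma 3, this reduces to

$$\sum_{i=0}^Nw_i\,\mathbb E_{\mathcal M\setminus\{\mu_i\}}e^{\mathrm i\operatorname{tr}(HA)}=0\qquad\text{whenever }\operatorname{rank}H\le2q.\tag{8}$$

Let $\mu^{(i)}$ denote the list $\mu=(\mu_0,\dots,\mu_N)$ without $\mu_i$, and let $R$ be the diagonal matrix of the other $n-N$ elements of $\mathcal M$. The $i$th ensemble in (8) can be generated as

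$$A=Q(B\oplus R)Q^*,$$

where $B$ has law $\mathbb P_{\mu^{(i)}}$ and is independent of the Haar matrix $Q$. Condition on $Q$, and let $H_1$ and $H_2$ be the diagonal blocks of $Q^*HQ$. Then

$$\operatorname{tr}(HA)=\operatorname{tr}(H_1B)+\operatorname{tr}(H_2R).$$

The last term does not depend on $i$. The block $H_1$ has order $2q+1$ and rank at most $2q$, so it is singular. It remains to show that

$$\sum_{i=0}^Nw_i\,\mathbb E_{\mu^{(i)}}e^{\mathrm i\operatorname{tr}(H_1B)}=0\tag{9}$$

for every singular Hermitian $H_1$. By continuity, we may assume that its eigenvalues $h_1=0,h_2,\dots,h_N$ are distinct. Since $w_i/\Delta(\mu^{(i)})=(-1)^{N-i}/\Delta(\mu)$, Lemma 1 turns the left side of (9) into

$$\frac{(-1)^Nc_N}{\Delta(h)\Delta(\mu)}\sum_{i=0}^N(-1)^i\det\big[e^{\mathrm ih_j\mu_l}\big]_{1\le j\le N,\ l\ne i}.$$

The sum is the first-row expansion of a determinant of order $N+1$, whose first row consists of ones and whose other rows are $(e^{\mathrm ih_j\mu_l})_{l=0}^N$. The row for $h_1=0$ also consists of ones, so the determinant is zero. □

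The degree $2q$ is attained: the statistic $\|A^qe_1\|^2$ has expectation $n^{-1}(\sum_{x\in\mathcal M}x^{2q}-\mu^{2q})$. In the real setting, the identity holds when a pair of eigenvalues is deleted.

**Corollary 5** *Let $\mathcal M$ be a multiset of $n+2$ reals, and let $S$ be the set of its repeated values. Let $Z$ be a bounded real output of a $q$-product algorithm on real symmetric matrices. Then $\mu\mapsto\mathbb E_{\mathcal M\setminus\{\mu,\mu\}}Z$ agrees on $S$ with a polynomial of degree at most $2q$.*

*Proof* Assume $|S|\ge2$, since the claim is otherwise trivial. Let $R$ be the diagonal matrix of what remains after two copies of $S$ are removed from $\mathcal M$. Draw a complex Hermitian $B$ from $\mathbb P_{S\setminus\{\mu\}}$. Regarded as a real linear map, it is a symmetric matrix $B_{\mathbb R}$ with every eigenvalue doubled. For an independent Haar orthogonal $O$, the matrix $O(B_{\mathbb R}\oplus R)O^\top$ has the required real law. Each product with it costs one product with $B$. Include $O$ in the seed and apply Theorem 4 to $S$. □

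## 4 Lower bounds for a prescribed spectrum

Adjoining zero to the spectrum turns any test for nonsingularity into a residual polynomial.

**Proposition 6** *Let $\Lambda$ be admissible. Suppose that a $q$-product algorithm accepts with probability at least $\sigma>0$ under $\mathbb P_\Lambda$. Suppose also that it accepts with probability at most $\eta$ under every $\mathbb P_{\Lambda'}$, where $\Lambda'$ is obtained by setting one eigenvalue to zero (two equal eigenvalues in the real setting). Then $E_{2q}(\Lambda)\le\eta/\sigma$.*

*Proof* Apply Theorem 4 to the acceptance indicator and $\mathcal M=\Lambda\cup\{0\}$. In the real setting, apply Corollary 5 to $\Lambda\cup\{0,0\}$. The resulting polynomial satisfies $f(0)\ge\sigma$ and $0\le f\le\eta$ on $\Lambda$. Take $p=f/f(0)$ in (2). □

### 4.1 Construction of preconditioners

The next result places no restriction on the rank or format of the preconditioner.

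**Theorem 7** *Let $\Lambda\subset(0,\infty)$ be admissible. Suppose that a $q$-product algorithm returns a positive definite matrix $P$ with*

$$\mathbb P_\Lambda\big\{\kappa(P^{-1/2}AP^{-1/2})\le K\big\}\ge\sigma>0.$$

*Then $E_{2q+2j}(\Lambda)\le4n\sigma^{-1}\rho_K^{2j}$ for every $j\ge1$.*

*Proof* After the setup, put $C=P^{-1/2}AP^{-1/2}$ and draw an independent, uniformly random unit vector $z$. Use $j$ further products to compute $Cz,\dots,C^jz$. Accept if

$$\min\{\|p(C)z\|:\deg p\le j,\ p(0)=1\}\le2\rho_K^j.$$

If $C$ is positive definite with $\kappa(C)\le K$, a Chebyshev polynomial satisfies this inequality. The test therefore accepts with probability at least $\sigma$ under $\mathbb P_\Lambda$.

Under each singular ensemble of Proposition 6, the kernel of $C$ is a complex line or a real plane, whatever $P$ was returned. Its projector $\Pi_0$ is independent of $z$, and $\|p(C)z\|\ge\|\Pi_0z\|$ whenever $p(0)=1$. By (4), the test accepts with probability at most $4n\rho_K^{2j}$; this bound is trivial if $2\rho_K^j\ge1$. Apply Proposition 6 with $q+j$ products. □

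Since $\rho_K\le e^{-2/\sqrt K}$, plain CG reduces the energy error by a factor $\varepsilon$ within

$$2q+\frac{\sqrt K}{2}\log\frac{4n}{\sigma\varepsilon}+2$$

steps, for every right-hand side. The classical count for setup followed by PCG is $q+\lceil\frac{\sqrt K}2\log\frac2\varepsilon\rceil$. The two bounds differ by about one setup cost plus $\frac{\sqrt K}2\log(2n/\sigma)$, independently of $\varepsilon$.

### 4.2 Solution of linear systems

We now allow arbitrary solvers, including those that interleave setup and iteration. The matrix may be indefinite. Say that an algorithm *$(\varepsilon,\sigma)$-solves* a class of matrices if, for every $A$ in the class and every $b$, it returns $x$ with $\|b-Ax\|\le\varepsilon\|b\|$ with probability at least $\sigma$. Here $0<\varepsilon<1$ and $\sigma>0$.

**Theorem 8** *Let $\Lambda$ be admissible. If a $q$-product algorithm $(\varepsilon,\sigma)$-solves the matrices with spectrum $\Lambda$, then*

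$$E_{2q+2}(\Lambda)\le\frac{2q+2}{\sigma}\,\varepsilon^2.\tag{10}$$

*Proof* Assume that the left side is positive. Choose a set $S$ of $2q+3$ eigenvalues with $E_{2q+2}(S)=E_{2q+2}(\Lambda)$. Let $\Lambda_0$ be one copy of $S$ in the complex setting and two copies in the real setting. Put the remaining eigenvalues in a diagonal matrix $R$.

Given a matrix $B$ of order $|\Lambda_0|$, run the solver on $B\oplus R$ with $b=e_1$. Let $x_1$ be the first block of its output. Using one more product, accept if $\|e_1-Bx_1\|\le\varepsilon$. Under $\mathbb P_{\Lambda_0}$, this happens with probability at least $\sigma$.

Under each singular ensemble, $\|e_1-Bx_1\|\ge\|\Pi_0e_1\|$, where $\Pi_0$ projects onto the uniformly distributed kernel of $B$. By (4) with $N=2q+3$, the acceptance probability is at most $(2q+2)\varepsilon^2$. Proposition 6, applied to $\Lambda_0$, proves (10). □

Let $q_*$ be the least number of products needed to $(\varepsilon,\frac12)$-solve the matrices with spectrum $\Lambda$. Let $d_*$ be the least $d$ with $E_d(\Lambda)\le\varepsilon$. MINRES meets the tolerance within $d_*$ steps without knowing $\Lambda$.

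**Corollary 9** *For admissible $\Lambda$ and $\varepsilon\le1/(4n)$,*

$$\tfrac12d_*\le q_*+1\le d_*.$$

*Proof* For an optimal polynomial $p$ of degree at most $d_*$, write $p(x)=1-xs(x)$. Computing $s(A)b$ takes at most $d_*-1$ products, which proves the upper bound. Since $d_*\le n$, (10) gives $E_{2q_*+2}(\Lambda)\le4n\varepsilon^2\le\varepsilon$. Hence $d_*\le2q_*+2$. □

For classes defined by a condition number, we are free to choose repeated eigenvalues.

**Corollary 10** *Let $\kappa>1$, and let either*

$$S=[1,\kappa],\quad g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{or}\qquad S=[-\kappa,-1]\cup[1,\kappa],\quad g=\frac12\log\frac{\kappa+1}{\kappa-1}.$$

*If a $q$-product algorithm $(\varepsilon,\sigma)$-solves the real symmetric matrices of some order $n\ge4q+6$ with spectrum in $S$, then*

$$\varepsilon\ge\sqrt{\frac{\sigma}{2q+2}}\;e^{-g(q+1)}.\tag{11}$$

*If it does so for every order $n$, then $q+1\ge g^{-1}\log(\sqrt\sigma/\varepsilon)$.*

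*Proof* In both cases $E_{2m}(S)=1/\cosh(2gm)\ge e^{-2gm}$. For the second set, this follows by taking even parts, which gives $E_{2m}(S)=E_m([1,\kappa^2])$. Choose $2q+3$ points of $S$ that attain $E_{2q+2}(S)$, and give each multiplicity at least two. Theorem 8 proves (11).

For the last claim, perform $r$ rounds of iterative refinement. This uses $r(q+1)-1$ products and $(\varepsilon^r,\sigma^r)$-solves the class. Apply (11) in a sufficiently large dimension, take $r$th roots, and let $r\to\infty$. □

As $\kappa\to\infty$, the two values of $1/g$ are asymptotic to $\sqrt\kappa/2$ and $\kappa$. These are the leading constants of Chebyshev iteration on (1) and on the normal equations, respectively. Because the hard matrices are symmetric, the second bound also holds for general solvers with access to $A^\top$.

### 4.3 Subspace extraction

For the extraction of a spectral tail, we adjoin a threshold instead of zero.

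**Theorem 11** *In the complex setting, let $\Lambda=\{\lambda_1,\dots,\lambda_k\}\cup\Lambda_2$, where $\max_j\lambda_j<t<\alpha\le\min\Lambda_2$. Suppose that a $q$-product algorithm returns $Y\in\mathbb C^{n\times k}$, and let $\sigma=\mathbb P_\Lambda\{Y^*(A-tI)Y\prec0\}$. Then*

$$\sigma\,E_{2q+k}(\Lambda_2;t)\le\prod_{j=1}^k\frac{t-\lambda_j}{\alpha-\lambda_j}.\tag{12}$$

*Proof* Assume $\sigma>0$, and suppose first that the $\lambda_j$ are distinct. The event can be tested with $k$ further products. Theorem 4, applied to $\Lambda\cup\{t\}$, gives a polynomial $f$ of degree at most $2q+2k$ with $f(t)=\sigma$ and $0\le f\le1$ on $\Lambda_2$.

Deleting $\lambda_j$ leaves only $k-1$ eigenvalues below $t$, so the event becomes impossible and $f(\lambda_j)=0$. Write $f(x)=h(x)\prod_j(x-\lambda_j)$. Then $\deg h\le2q+k$, and

$$h(t)=\frac{\sigma}{\prod_j(t-\lambda_j)},\qquad \max_{\Lambda_2}|h|\le\frac1{\prod_j(\alpha-\lambda_j)}.$$

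This proves (12).

For repeated $\lambda_j$, it suffices to treat each seed separately. By Lemma 2, at an arbitrarily small loss in $\sigma$ we may assume that $Y$ depends continuously on $A$. The success set is then open, so its probability is lower semicontinuous in $\Lambda$ by Fatou's lemma. Approximate the tail by distinct values and pass to the limit. □

**Remark 12** Suppose that the tail lies in $(0,t/2]$ and that $\Lambda_2\subset[\alpha,\beta]$ is $(2q+k)$-dense. Then (5), (6) and (12) give

$$q\ge\frac{k}{2g}\log\frac\alpha t-\frac k2-\frac{\log(2/\sigma)}{2g}.$$

Fix $k,\alpha,\beta$ and $\sigma\in(0,1)$, and let $t\to0$ with $\log n=o(\log(1/t))$. By (7), the $k$-column sketch $T_m(\phi(A))\Omega$ of [3] succeeds with degree $m=(1+o(1))\log(1/t)/(2g)$. In this regime, its cost $km$ is optimal to leading order among all adaptive algorithms.

## 5 Chebyshev filtering with optimal setup cost

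Preconditioning requires more than a common threshold for the Ritz values, since each mode must be resolved at its own scale. Let $A$ have tail $0<\lambda_1\le\dots\le\lambda_k<\alpha$ and bulk in $[\alpha,\beta]$, and put

$$L=\sum_{j=1}^k\log\frac\beta{\lambda_j}.$$

### 5.1 Construction

We keep the preconditioner format of [3], but refilter one vector at a time, in the spirit of the Chebyshev–Davidson method [17].

**Algorithm 1** Chebyshev setup with selective refiltering

**Require:** $A$, tail size $k$, bulk interval $[\alpha,\beta]$, degree $m$.
**Ensure:** Preconditioner $P$.

1. Set $\gamma=\cosh(gm)$ and $p(x)=T_m(\phi(x))/\gamma$.
2. Draw an $n\times k$ Gaussian matrix $\Omega$, and set $\mathcal Y=\operatorname{range}(p(A)\Omega)$.
3. While some nonzero $y\in\mathcal Y$ satisfies $\|p(A)y\|_A\le(2/\gamma)\|y\|_A$, replace $\mathcal Y$ by the span of the $k$ lowest Ritz vectors from $\mathcal Y+\operatorname{span}\{p(A)y\}$.
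4. Let $\Pi$ be the orthogonal projector onto $p(A)\mathcal Y$. Return $P=\Pi A\Pi+\beta(I-\Pi)$.

We store a basis $Y$ of $\mathcal Y$ together with $AY$, $p(A)Y$ and $Ap(A)Y$. The test in step 3 is then a generalized eigenvalue problem of order $k$. Initialization costs $k(2m+1)$ products. By linearity, each pass needs products only for the new vector, and so costs at most $m+1$.

**Proposition 13** *Assume that $\gamma>4$ and that step 2 produces a $k$-dimensional space whose Ritz values are at most $\beta/(16m^2)$. Then step 3 makes at most $L/(2\log(\gamma/4))$ passes, and*

$$\kappa(P^{-1/2}AP^{-1/2})\le16\beta/\alpha.$$

*Proof* By interlacing, no ordered Ritz value increases during a pass. Let $D(\mathcal Y)$ be the product of the Ritz values. For any basis $Y$,

$$D(\mathcal Y)=\frac{\det(Y^*AY)}{\det(Y^*Y)},\qquad \beta^ke^{-L}\le D(\mathcal Y)\le\beta^k.$$

On $[0,\beta]$ we have $|p|\le1$, and $p(0)=1$. Markov's inequality on this interval gives $|1-p(x)|\le\min\{2,2m^2x/\beta\}$. Hence $|1-p(x)|^2\le4m^2x/\beta$, and

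$$\|p(A)y-y\|\le2m\beta^{-1/2}\|y\|_A.\tag{13}$$

Consider one pass. Normalize $y$ and extend it to an $A$-orthonormal basis $Y=[y,y_2,\dots,y_k]$. Put $w=p(A)y$ and $W=[w,y_2,\dots,y_k]$. Let $\Pi_{\mathcal Y}$ be the orthogonal projector onto $\mathcal Y$, and let $c_1$ be the coefficient of $y$ in $\Pi_{\mathcal Y}w$. The bound on the Ritz values and (13) give

$$|c_1-1|\le\|\Pi_{\mathcal Y}(w-y)\|_A\le\frac{\sqrt\beta}{4m}\|w-y\|\le\frac12.$$

Therefore

$$\det(W^*W)\ge\det(W^*\Pi_{\mathcal Y}W)=|c_1|^2\det(Y^*Y)\ge\tfrac14\det(Y^*Y).$$

Hadamard's inequality gives $\det(W^*AW)\le4/\gamma^2$. Thus $D(\operatorname{range}W)\le(4/\gamma)^2D(\mathcal Y)$. By interlacing, the space chosen in step 3 does at least as well. This proves the bound on the number of passes.

At termination, split vectors into their tail and bulk parts, as in $w=w_T+w_B$. For nonzero $y\in\mathcal Y$ and $w=p(A)y$,

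$$\|w_B\|_A\le\gamma^{-1}\|y\|_A<\tfrac12\|w\|_A.$$

Hence $\|w_B\|_A<\|w_T\|_A$, and $y\mapsto w_T$ is a bijection onto the tail eigenspace. Given $x$, choose $w\in p(A)\mathcal Y$ with $w_T=x_T$. Then $z=(I-\Pi)x$ satisfies

$$\|z\|\le\|x_B-w_B\|\le\frac{\|x_B\|_A+\|x_T\|_A}{\sqrt\alpha}\le\sqrt{\frac2\alpha}\,\|x\|_A.$$

Since $x^*Px=\|x-z\|_A^2+\beta\|z\|^2$ and $\|z\|_A^2\le\beta\|z\|^2$, we obtain

$$\tfrac12\|x\|_A^2\le x^*Px\le2\|x\|_A^2+3\beta\|z\|^2\le\frac{8\beta}\alpha\|x\|_A^2.$$

The condition-number bound follows. □

The last part of the proof uses the weak approximation property familiar from two-level methods; see Kahl and Rittich [18] for its role in inexact deflation.

### 5.2 Optimality

**Theorem 14** *Work in the complex setting, and fix $k\ge1$, $0<\alpha<\beta$, $c>1$ and $K\ge16\beta/\alpha$. Consider a sequence of spectra whose bulk is the uniform grid of $n-k$ points on $[\alpha,\beta]$ and whose tail satisfies $\lambda_{j+1}\ge c\lambda_j$. Assume that*

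$$L\to\infty,\qquad L^2=o(n),\qquad\log n=o(L),\qquad\lambda_kL^2\to0.$$

*Then the following statements hold.*

1. *If $E_d(\Lambda)\to0$ along the sequence, then $d\ge(1-o(1))L/g$.*
2. *The least number of products that yields $\kappa(P^{-1/2}AP^{-1/2})\le K$ with probability at least $1/2$, for every $A$ with spectrum $\Lambda$, is*

$$(1+o(1))\,\frac{L}{2g}.$$

*Algorithm 1 attains this count with success probability tending to one.*

*Proof* For the first claim, we may assume $d\le L/g$. The bulk is then eventually $d$-dense. Let $p$ attain $E_d(\Lambda)$. Its divided difference at the origin and the tail is

$$p[0,\lambda_1,\dots,\lambda_k]=\frac{(-1)^k}{\prod_j\lambda_j}\left(1-\sum_{j=1}^kp(\lambda_j)\prod_{l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}\right).$$

Each factor $\lambda_l/(\lambda_l-\lambda_j)$ has modulus at most $c/(c-1)$, so the bracket tends to one. The divided difference also equals $p^{(k)}(\xi)/k!$ for some $\xi\in[0,\lambda_k]$. By (5) and (6), eventually

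$$\frac{e^L}{2\beta^k}\le2e^{gd}\left(\frac{2d^2}{\beta-\alpha}\right)^k.$$

Taking logarithms gives $gd\ge L-O(\log L)$.

For the lower bound in the second claim, apply Theorem 7 with $j=\lceil\sqrt K\log n\rceil=o(L)$. This gives $E_{2q+2j}(\Lambda)\le8n^{-3}$. The first claim then implies $2q\ge(1-o(1))L/g$.

For the upper bound, take $m=\lceil\sqrt{L\log n}\,\rceil$, so that $\log n=o(m)$ and $m=o(L)$. The filter of Algorithm 1 eventually satisfies $p\ge1-2m^2\lambda_k/\beta\ge\frac12$ on the tail, and $|p|\le1/\gamma$ on the bulk. By (7), with probability tending to one, the initial Ritz values are at most

$$\lambda_k+\beta(2n/\gamma)^2=o(m^{-2}).$$

Proposition 13 therefore applies. Since $\gamma\ge e^{gm}/2$, the number of products is at most

$$k(2m+1)+\frac{(m+1)L}{2(gm-\log8)}=(1+o(1))\frac L{2g}.$$

On the exceptional event, we stop when this budget is exhausted. □

For comparison, the sufficient condition in [3, Theorem 14] asks for a subspace error of order $\lambda_1/\beta$. With the degree bounds given there, this leads to about $k\log(\beta/\lambda_1)/g\ge L/g$ products, at least twice the optimum.

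**Remark 15** Both factors of two are sharp in the complex setting. If $2q$ in Theorem 7 could be replaced by $\lceil\theta q\rceil$ with a constant $\theta<2$, the preceding proof would give a lower bound larger than the cost of Algorithm 1.

For Corollary 9, take $\lambda_j=2^j\tau$ with $\tau\to0$, together with $n=\lceil L^3\rceil$ and $\varepsilon=1/(4n)$. After Algorithm 1, $j$ steps of PCG from zero give relative residual at most $2\sqrt{\beta/\lambda_1}\,\rho_{16\beta/\alpha}^{\,j}$. Hence $(1+o(1))\sqrt{\beta/\alpha}\,L/k$ further products suffice, and

$$\limsup_{\tau\to0}\frac{q_*}{d_*}\le\frac12+\frac{g\sqrt{\beta/\alpha}}k.$$

The right side tends to $1/2$ as $k\to\infty$.

## 6 Conclusion

Every randomized algorithm that makes $q$ products with a uniformly rotated Hermitian matrix determines a polynomial of degree $2q$ in a deleted eigenvalue. Polynomial extremal problems therefore limit all adaptive methods on a prescribed spectrum. In particular, plain CG recovers the rate guaranteed by a matrix-free preconditioner after twice its setup cost. In the near-null regime of Theorem 14, selective Chebyshev refiltering has the least possible setup cost to leading order.

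The bounds count products in exact arithmetic. They do not limit gains from base preconditioners that read matrix entries, from block arithmetic, or from better behavior under rounding. The main remaining question is whether Theorems 7 and 8 hold for real symmetric matrices with simple eigenvalues, where our determinantal argument is unavailable.
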